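# SHARP ROBUSTNESS THRESHOLDS FOR LINEAR BANDITS UNDER UNOBSERVED LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much reward error a safe linear bandit algorithm can tolerate when its constraint $x^\top B\theta_\star\le z$ is never observed. The action set is a symmetric convex body, and mean rewards are within a known $\epsilon$ of linear. Let $B$ be invertible, diagonalizable and not a positive multiple of the identity. We prove that the long-run minimax regret per round is $\Theta(\epsilon)$ for $\epsilon<z/\varrho_\circ$, and at least a constant independent of $\epsilon$ and $z$ for $\epsilon>z/\varrho_\circ$. Here $\varrho_\circ$ is the spectral radius of $B$ after its largest positive eigenvalue, if any, is discarded. The same threshold governs probability-one safety for exactly linear rewards with noise bounded by $\epsilon$. With two constraints and singular matrices allowed, it is undecidable whether a given instance admits safe no-regret learning for all $\epsilon<z$.

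***Index Terms*—** stochastic linear bandit, safe learning, misspecification, lower bounds, undecidability.

## 1. INTRODUCTION

In a stochastic linear bandit, a learner repeatedly selects an action and receives a noisy reward whose mean is linear in an unknown parameter. Optimism [1] and Thompson Sampling [2] both give $\widetilde{\mathcal O}(\sqrt T)$ regret over $T$ rounds. Linearity is usually only approximate [3], but the damage is limited: a uniform model error $\epsilon$ need only cost $\widetilde{\mathcal O}(\epsilon\sqrt d)$ per round in dimension $d$ [4].

We ask what remains of this robustness under a safety constraint that must be inferred from the rewards. Amani et al. [5] introduced that setting. Moradipari, Alizadeh and Thrampoulidis [6] proposed Safe-LTS for it, with worst-case regret $\widetilde{\mathcal O}(T^{2/3})$. Both works assume exact linearity and guarantee safety with high probability. We find how far the first can be relaxed and the second strengthened. The answers depend on the ratio $\epsilon/z$. For invertible $B$, accurate estimation, small minimax regret and small average-case regret have three thresholds, which can all differ (Theorems 3.2 and 3.4). Even below all three, the model error can be amplified by $2^{d/3}$.

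Earlier work does not, to our knowledge, address this question. When the constraint is observed, $\sqrt T$ regret is attainable [7], and the lower bound of [8] adds a horizon-independent cost for a small safety margin. Saligrama [9] shows that safety can force linear regret in control when too little can be learned before committing. Lemma 3.1 is in that spirit, and it uses the two-point argument of optimal recovery [10]. Closest in concept is the safely reachable set of Sui et al. [11], which is defined by iterating an expansion step at a fixed accuracy. Staged growth of safe actions also appears in [12]. Both works observe the constraint. Our thresholds are small-gain conditions in the sense of [13], and our exploration uses admissible orbits as in [14]. The use of probabilistic automata for undecidability follows [15].

### 1.1. Safe linear bandit problem with reward errors

**Reward.** An *instance* consists of a parameter $\theta_\star$ and a function $f$ on the action set $\mathcal D_0\subset\mathbb R^d$. Playing $x_t$ returns
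$$r_t=f(x_t)+\xi_t,\qquad \sup_{x\in\mathcal D_0}|f(x)-x^\top\theta_\star|\le\epsilon ,$$
where $\epsilon\in(0,1]$ is known. The instance is *linear* if $f(x)=x^\top\theta_\star$, as in [5, 6].

**Safety constraint.** For a known matrix $B$ and a known $z>0$, action $x$ is safe if $x^\top B\theta_\star\le z$. This value is not observed. An algorithm is *safe* if, on every instance, all its $T$ actions are safe with probability at least $1-\delta$. We take $\delta=1/T$ and write
$$\gamma=\epsilon/z,\qquad M=B^\top .$$

**Goal.** Let $x_\star$ maximize $x^\top\theta_\star$ over safe actions, and let $\mathrm{Reg}(T)=\sum_{t\le T}(x_\star-x_t)^\top\theta_\star$. Measuring regret with $f$ would change it by at most $2\epsilon T$. We study
$$\mathcal R=\limsup_{T\to\infty}\ \inf_{\text{safe algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Reg}(T)/T .$$
The average-case value $\overline{\mathcal R}$ replaces the supremum over $\theta_\star$ by a uniform average. All our lower bounds also hold for the limit inferior.

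## 2. A ROBUST SAFE ALGORITHM

### 2.1. Model assumptions

**Assumption 1.** *The noise is conditionally zero-mean and $R$-sub-Gaussian, with $R$ known.*

**Assumption 2.** *$\mathcal D_0$ is compact, convex, symmetric about the origin and has nonempty interior.*

**Assumption 3.** *The parameter set is $\{\theta:\|\theta\|\le1\}$, where $\|\theta\|:=\max_{x\in\mathcal D_0}x^\top\theta$.*

Assumption 2 is stronger than its counterpart in [6], and covers the cube used there. The lower bounds for safe algorithms hold for every i.i.d. noise law, including zero noise.

Let $\|\cdot\|_{\mathcal D}$ be the norm with unit ball $\mathcal D_0$. The operator norm $\|B\|$ for $\|\cdot\|$ equals that of $M$ for $\|\cdot\|_{\mathcal D}$. For invertible $B$, put $\chi=\|B\|\|B^{-1}\|$.

To *measure* $x$ is to play it $n=\lceil T^{2/3}\rceil$ times and average the rewards. Set
$$\nu=R\sqrt{2\log(2T/\delta)/n},\qquad \bar\epsilon=\epsilon+\nu,\qquad\bar\gamma=\bar\epsilon/z .$$
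By a union bound, with probability at least $1-\delta$ every measurement is within $\nu$ of $f(x)$, and hence within $\bar\epsilon$ of $x^\top\theta_\star$. All upper-bound arguments take place on this event.

### 2.2. Pure exploration phase

Safe-LTS begins in a seed set of actions that are safe for every parameter. Such actions satisfy $|x^\top\gamma Bv|\le\epsilon$ whenever $\|v\|\le1$. Reward errors can therefore conceal from them a parameter of norm $\min\{1,\gamma\|B\|\}$. We leave the seed set by following an orbit of $M$ backwards.

Suppose a query at $x\in\mathcal D_0$ returns $x^\top\theta_\star$ to within $e$. Given $u$ and $g>0$, put $u_j=(gM)^ju$. Assume that all $u_j$ lie in $\mathcal D_0$ and that $u_j\to0$. The routine $\mathrm{Probe}(u,g,e)$ is as follows.

1. Take the least $k$ with $\|u_k\|_{\mathcal D}\le e$, and set $y_k=0$.
2. For $j=k-1,\dots,0$, choose $s\in\{\pm1\}$ with $sy_{j+1}\le0$. Query $su_j$, and let $y_j$ be $s$ times the answer.
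3. Return $y_0$.

**Lemma 2.1.** *The output is within $e$ of $u^\top\theta_\star$, and every queried $x$ satisfies $x^\top B\theta_\star\le e/g$.*

*Proof.* For every $j\le k$ we have $|y_j-u_j^\top\theta_\star|\le e$. For $j=k$ this follows from Assumption 3, and otherwise from the query accuracy. Hence
$$su_j^\top B\theta_\star=su_{j+1}^\top\theta_\star/g\le(sy_{j+1}+e)/g\le e/g.\qquad\square$$

Now let $B$ be invertible. Let $U\subseteq\mathbb R^d$ be its spectral subspace for the eigenvalues with $\gamma|\lambda|\ge1$, and let $W=U^\perp$. Then $W$ is $M$-invariant and $\gamma M|_W$ has spectral radius below one. Define
$$K_W(g)=\sup_{j\ge0}\|(gM|_W)^j\|_{\mathcal D},$$
with $K_W=1$ if $W=\{0\}$. Near $g=\gamma$ only finitely many $j$ matter, so $K_W$ is finite and continuous there. Put $\bar K=K_W(\bar\gamma)$.

For a subspace $F$, fix a finite symmetric set $\mathcal N(F)\subset F\cap\mathcal D_0$ whose convex hull contains $\frac12(F\cap\mathcal D_0)$.

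> **Algorithm 1**
>
> **Pure exploration phase**
>
> 1. For each $x\in\mathcal N(W)$, estimate $x^\top B\theta_\star$ by $\|B\|\bar K\cdot\mathrm{Probe}\big(Mx/(\|B\|\bar K),\bar\gamma,\bar\epsilon\big)$, using measurements as queries.
> 2. If some estimate is at most $-7\|B\|\bar K\bar\epsilon$, call that action the *anchor* $a$ and measure it. Otherwise play $0$ until round $T$.
> 3. For each $u\in\mathcal N(\mathbb R^d)$, compute $y_u=\mathrm{Probe}\big(u,1/(2\|B\|),3\bar\epsilon\big)$. Answer a query at $x$ by twice the measurement of $(a+x)/2$ minus that of $a$.
>
> **Safe exploitation phase**
>
> 4. Choose $\hat\theta$ with $|u^\top\hat\theta-y_u|\le3\bar\epsilon$ for all these $u$. If none exists, play $0$.
> 5. Until round $T$, play a maximizer of $x^\top\hat\theta$ over $\widehat{\mathcal D}=\{x\in\mathcal D_0: x^\top Bv\le z\text{ whenever }\|v-\hat\theta\|\le12\bar\epsilon\}$.

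### 2.3. Safe exploitation phase

**Lemma 2.2.** *Let $B$ be invertible and $T$ sufficiently large. Algorithm 1 is safe and explores for $\mathcal O(T^{2/3})$ rounds. With probability at least $1-\delta$, one of the following holds:*

- *it finds an anchor, and each exploitation round has regret at most $72\chi\bar\epsilon$;*
- *it finds no anchor, and $\mathrm{dist}(\theta_\star,U)\le17\chi K_W(\gamma)\epsilon$.*

*Proof.* Since $\bar\gamma\to\gamma$ and $\bar\epsilon\ge\epsilon$, the number of measurements stays bounded as $T$ grows. By Lemma 2.1, Step 1 is safe and its estimates have error at most $\|B\|\bar K\bar\epsilon$.

Suppose no anchor is found. By symmetry, $|x^\top B\theta_\star|\le8\|B\|\bar K\bar\epsilon$ on $\mathcal N(W)$. Duality gives
$$\mathrm{dist}(B\theta_\star,U)=\max_{x\in W\cap\mathcal D_0}x^\top B\theta_\star\le16\|B\|\bar K\bar\epsilon .$$
The second alternative follows from $BU=U$ and $\bar K\bar\epsilon\to K_W(\gamma)\epsilon$.

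Otherwise $a^\top B\theta_\star\le-6\|B\|\bar\epsilon$, so $a$ is safe. The queries of Step 3 have error at most $3\bar\epsilon$, and Lemma 2.1 gives $x^\top B\theta_\star\le6\|B\|\bar\epsilon$ for each of them. Thus $(a+x)/2$ is safe. The parameter $\theta_\star$ is feasible in Step 4, so $\|\hat\theta-\theta_\star\|\le e:=12\bar\epsilon$, and Step 5 is safe.

The set $\widehat{\mathcal D}$ contains $0$ and every action with $x^\top B\theta_\star\le z-2e\|B\|$. If $\|B\theta_\star\|<2e\|B\|$, then $0$ has regret at most $\|\theta_\star\|\le2\chi e$. If not, let $\alpha=2e\|B\|/\|B\theta_\star\|$ and pick $b\in\mathcal D_0$ with $b^\top B\theta_\star=-\|B\theta_\star\|$. Then $(1-\alpha)x_\star+\alpha b$ lies in $\widehat{\mathcal D}$ and has regret at most $2\alpha\|\theta_\star\|\le4\chi e$. Optimizing $\hat\theta$ instead of $\theta_\star$ loses at most $2e$ more. The total is at most $6\chi e=72\chi\bar\epsilon$. $\square$

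## 3. REGRET ANALYSIS

The lower bounds use families of parameters in which every action that could expose one member is unsafe for some member. Let $\mathrm{clip}$ denote projection onto $[-\epsilon,\epsilon]$.

**Lemma 3.1.** *Let $\|\theta_0\pm v_j\|\le1$ for $0\le j\le k$, and let $X$ be the set of actions safe for all these parameters. Assume*
$$|x^\top v_j|\le\epsilon\qquad\text{for all }x\in X\text{ and all }j. \tag{1}$$
*For $v=\pm v_j$, let $I_v$ be the instance with parameter $\theta_0+v$ and $f(x)=x^\top(\theta_0+v)-\mathrm{clip}(x^\top v)$. Run a safe algorithm on every $I_v$ and on the linear instance $\theta_0$, with common noise and internal randomness. With probability at least $1-(2k+2)\delta$, all runs coincide and stay in $X$.*

*Proof.* By (1), all the mean rewards equal $x^\top\theta_0$ on $X$. The runs therefore agree up to and including the choice of the first action outside $X$. That action is unsafe in some $I_v$. Each $I_v$ has violation probability at most $\delta$. $\square$

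Call $v_0,\dots,v_k$ a *chain* if
$$\|v_0\|\le\epsilon,\qquad v_j=\gamma Bv_{j-1},\qquad\|v_j\|\le1 .$$
A chain satisfies (1) with $\theta_0=0$. This is immediate for $j=0$, and for $j\ge1$ we have $|x^\top v_j|=\gamma|x^\top Bv_{j-1}|\le\gamma z=\epsilon$. Define
$$V(v)=\max\{x^\top v:\ x\in\mathcal D_0,\ x^\top Bv\le0\}.$$
This function is even and positively homogeneous, and it is at most the optimal safe reward under $v$. By Farkas' lemma, $V(v)>0$ unless $v$ is a nonnegative multiple of $Bv$.

When the runs on $I_v$ and $I_{-v}$ coincide, their regrets sum to at least $2TV(v)$. Per-round regret always lies in $[-2,2]$ and $\delta\to0$, so
$$\mathcal R\ge V(v)\qquad\text{for every element $v$ of a chain.}\tag{2}$$

### 3.1. Exact estimation error

Suppose the algorithm also outputs a predictor $h:\mathcal D_0\to\mathbb R$. Define $\mathcal E$ like $\mathcal R$, with loss $\sup_x|h(x)-x^\top\theta_\star|$. Let $\varrho$ be the spectral radius of $B$.

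**Theorem 3.2.** *Under Assumptions 1–3, for every $B$ with $\gamma\varrho\ne1$,*
$$\mathcal E=\min\Big\{1,\ \epsilon\,\sup_{j\ge0}\|(\gamma B)^j\|\Big\}.$$
*In particular, $\mathcal E=1$ when $\epsilon\varrho>z$.*

*Proof.* Fix $j$ and a unit vector $v$ attaining $\|(\gamma B)^j\|$. Take the vectors $\epsilon(\gamma B)^iv$ for $0\le i\le j$, and divide them by their largest norm if it exceeds one. This gives a chain with an element $v'$ of norm at least $\min\{1,\epsilon\|(\gamma B)^j\|\}$. The losses of one predictor under $v'$ and $-v'$ sum to at least $2\|v'\|$. Lemma 3.1 gives the lower bound.

Playing $0$ and predicting $0$ shows $\mathcal E\le1$. If $\gamma\varrho<1$, let $K=\sup_j\|(\bar\gamma B)^j\|$. For each $x$ in a finite $\eta$-net of $\mathcal D_0$, compute $K\cdot\mathrm{Probe}(x/K,\bar\gamma,\bar\epsilon)$, which is safe by Lemma 2.1. Predict using the nearest net point and truncate to $[-1,1]$. The expected loss is at most $K\bar\epsilon+\eta+2\delta$. Let $T\to\infty$ and then $\eta\to0$. $\square$

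### 3.2. Problem dependent bounds

Let $U_+\subseteq U$ be the spectral subspace for $\gamma|\lambda|>1$. It equals $U$ for all but finitely many $\gamma$.

**Theorem 3.3.** *Let Assumptions 1–3 hold and let $B$ be invertible.*

*(a) For large $T$, on every instance with $\mathrm{dist}(\theta_\star,U)>17\chi K_W(\gamma)\epsilon$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le72\chi\epsilon T+\widetilde{\mathcal O}(T^{2/3}).$$

*(b) There is $r=r(\mathcal D_0,B,\gamma)>0$ such that, on every linear instance with $\theta_\star\in U_+$ and $\|\theta_\star\|\le r$, every safe algorithm satisfies, with probability $1-\mathcal O(\delta)$,*
$$\mathrm{Reg}(T)\ge(V(\theta_\star)-\epsilon)T .$$

In (b) the rewards have no model error. The loss comes entirely from having to stay safe in case they did.

*Proof.* Part (a) follows from Lemma 2.2.

For (b), choose $\eta>0$ so that $\gamma'=\gamma/(1+\eta)$ still satisfies $\gamma'|\lambda|>1$ on $U_+$. Put
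$$v_j=\eta^{-1}(\gamma'B)^{-j}\gamma B\theta_\star .$$
Then $\|v_j\|\le Cq^j\|\theta_\star\|$ for some $C$ and $q<1$ that depend only on $(\mathcal D_0,B,\gamma)$. Take $r=1/(1+C)$ and $k\ge1$ with $Cq^k\le\epsilon$.

We verify (1) with $\theta_0=\theta_\star$. Let $x\in X$ and $p=\max_{j\le k}|x^\top v_j|$. For $j<k$, safety under $\theta_\star\pm v_{j+1}$ gives
$$|x^\top v_j|=\gamma'|x^\top Bv_{j+1}|\le\gamma'(z-x^\top B\theta_\star)=\frac{\epsilon-\eta\,x^\top v_0}{1+\eta}\le\frac{\epsilon+\eta p}{1+\eta}.$$
Also $|x^\top v_k|\le\epsilon$. Whichever index attains $p$, we get $p\le\epsilon$.

Finally, $\theta_\star=\frac{\eta}{1+\eta}v_1$, so every action in $X$ earns at most $\epsilon$. Lemma 3.1 completes the proof. $\square$

### 3.3. General bounds

Assume $B$ is invertible and not a positive multiple of $I$. If $B$ has a positive eigenvalue, let $\lambda_+$ be the largest one and remove one factor $t-\lambda_+$ from the minimal polynomial of $B$. Let $\varrho_\circ$ be the largest modulus of a remaining root. Let $\varrho_{\min}$ be the smallest eigenvalue modulus of $B$. For positive definite $B$, $\varrho_\circ$ is the second largest distinct eigenvalue.

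**Theorem 3.4.** *For such $B$, under Assumptions 1–3, there are $c,C>0$ depending only on $(\mathcal D_0,B,\gamma)$ such that:*

*(i) $c\epsilon\le\mathcal R\le C\epsilon$ if $\epsilon\varrho_\circ<z$, and $\mathcal R\ge c$ if $\epsilon\varrho_\circ>z$.*

*(ii) $\overline{\mathcal R}\le C\epsilon$ if $\epsilon\varrho_{\min}<z$, and $\overline{\mathcal R}\ge c-\epsilon$ if $\epsilon\varrho_{\min}>z$.*

*If $B$ is diagonalizable over $\mathbb C$, the constants in (i) depend only on $(\mathcal D_0,B)$.*

*Proof. Upper bound in (i).* By Lemma 2.2, it suffices to bound the regret $x_\star^\top\theta_\star$ of playing $0$ when $D:=\mathrm{dist}(\theta_\star,U)\le17\chi K_W(\gamma)\epsilon$.

Since $\gamma\varrho_\circ<1$, either $U=\{0\}$, or $U=\ker(B-\lambda_+I)$ and $\gamma\lambda_+\ge1$. In the first case $x_\star^\top\theta_\star\le D$. In the second,
$$\lambda_+x_\star^\top\theta_\star=x_\star^\top B\theta_\star+x_\star^\top(\lambda_+I-B)\theta_\star\le z+2\|B\|D .$$
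Using $\lambda_+\ge\max\{1/\gamma,\ 1/\|B^{-1}\|\}$, we obtain $x_\star^\top\theta_\star\le\epsilon+2\chi D$.

*Lower bounds in (i).* Consider the spectral subspace for $|\lambda|\ge\varrho_\circ$. On it, $B$ has an eigenvalue that is not a positive real, or two distinct positive eigenvalues, or a nontrivial Jordan block. So $B$ is not a positive scalar there, and the subspace contains a unit vector $v$ with $V(v)>0$.

The one-element chain $\epsilon v$ and (2) give $\mathcal R\ge\epsilon V(v)$. If $\gamma\varrho_\circ>1$, then $(\gamma B)^{-j}v\to0$. Let $A=\sup_{j\ge0}\|(\gamma B)^{-j}v\|$. For large $k$, the vectors $(\gamma B)^{j-k}v/A$ with $0\le j\le k$ form a chain. Hence $\mathcal R\ge V(v)/A$.

If $B$ is diagonalizable, expansion in fixed eigenbases of $B$ and $M$ bounds $A$ and $K_W(\gamma)$ independently of $\gamma$.

*Part (ii).* If $\gamma\varrho_{\min}<1$, then $U$ is a proper subspace. The parameters excluded from Theorem 3.3(a) have relative volume $\mathcal O(\epsilon)$, which gives the upper bound.

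If $\gamma\varrho_{\min}>1$, then $U_+=\mathbb R^d$, so Theorem 3.3(b) applies on a ball. Moreover $V>0$ outside finitely many proper eigenspaces. Outside the ball, a safe algorithm has expected per-round regret at least $-2\delta$. Integrating gives the lower bound. $\square$

### 3.4. Safety with probability one

We now return to the exactly linear model of [6] and ask whether its failure probability can be removed. Assume the noise is conditionally zero-mean with $|\xi_t|\le\epsilon$. Require safety with probability one for every parameter and every such noise process.

**Corollary 3.5.** *In this model, let $\mathcal D_0$ and $B$ be as in Theorem 3.4. The long-run minimax regret per round is at most $C\epsilon$ if $\epsilon\varrho_\circ<z$, and at least $c-\epsilon$ if $\epsilon\varrho_\circ>z$. The constants $c,C>0$ depend only on $(\mathcal D_0,B,\gamma)$.*

*Proof.* Run Algorithm 1 with $n=1$ and $\nu=0$. Its measurement bounds now hold surely, so the upper bound is unchanged.

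For the lower bound, take $\theta_\star=rv$ and zero noise, with $r$ from Theorem 3.3(b) and $v$ from the preceding proof. Use the family $v_j$ and the set $X$ from Theorem 3.3(b). Suppose the algorithm leaves $X$ with positive probability. Then, for some $t$ and some $w=\pm v_j$, with positive probability it first leaves at time $t$ by an action unsafe for $\theta_\star+w$.

Under parameter $\theta_\star+w$, let $\xi_s=\pm\mathrm{clip}(x_s^\top w)$ with independent fair signs. This noise is admissible. With probability $2^{1-t}$ the first $t-1$ signs are negative, which reproduces the same history. This contradicts probability-one safety. So the algorithm stays in $X$ and loses at least $rV(v)-\epsilon$ per round. $\square$

### 3.5. Several constraints

Return to the model of Section 1.1, now with constraints $x^\top B_i\theta_\star\le z$ for $i=1,\dots,m$. Lemma 3.1 holds with the same proof. For a word $w=w_1\cdots w_k$, put $M_w=B_{w_1}^\top\cdots B_{w_k}^\top$.

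**Theorem 3.6.** *Let Assumptions 1–3 hold with $\mathcal D_0$ a polytope. Consider a linear instance with $\|\theta_\star\|<1$, with $B_i\theta_\star=0$ for all $i$, and with a unique optimal action. Define*
$$\gamma_\star=\inf_{|w|\ge1}\|M_wx_\star\|_{\mathcal D}^{-1/|w|}.$$
*(a) A safe algorithm that does not know $\theta_\star$ has expected regret $\mathcal O(T^{2/3})$ whenever $\gamma<\gamma_\star$.*

*(b) For each $\gamma>\gamma_\star$ and all sufficiently small $\epsilon$, every safe algorithm has expected regret $\Omega(T)$.*

*Proof.* (a) Measure $d$ linearly independent seed actions, solve for an estimate of $\theta_\star$, and let $\hat x$ maximize the estimated reward over $\mathcal D_0$. Put $g=(\epsilon+2\nu)/z$ and $u_w=g^{|w|}M_w\hat x$.

Find the least $k\in\{1,\dots,T\}$ such that $\|u_w\|_{\mathcal D}\le1$ for $|w|<k$ and $\|u_w\|_{\mathcal D}\le\epsilon$ for $|w|=k$. Measure the $u_w$ with $1\le|w|<k$, longest words first, and then play $\hat x$. If no such $k$ exists, or as soon as one of these measurements exceeds $\nu$ in absolute value, switch to $0$ permanently.

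On any instance, $u_w$ is played only after $|u_{iw}^\top\theta_\star|\le\epsilon+2\nu$ has been established for all $i$. Hence $u_w^\top B_i\theta_\star=u_{iw}^\top\theta_\star/g\le z$. The empty word covers $\hat x$, so the algorithm is safe.

On the stated instance and for large $T$, we have $\hat x=x_\star$ and $\|u_w\|_{\mathcal D}\le(g/\gamma_\star)^{|w|}$, so $k$ stays bounded. Also $u_w^\top\theta_\star=0$ for nonempty $w$, so the algorithm never switches to $0$. It plays $x_\star$ after a bounded number of measurements.

(b) Choose $w$ of length $k$ with $\gamma^k\|M_wx_\star\|_{\mathcal D}>1$. Choose $v_0$ of norm $\epsilon$ with $\gamma^k(M_wx_\star)^\top v_0>\epsilon$, and set $v_j=\gamma B_{w_j}v_{j-1}$. For small $\epsilon$, all $\theta_\star\pm v_j$ have norm at most one.

Since $B_i\theta_\star=0$, condition (1) holds with $\theta_0=\theta_\star$, exactly as for a chain. But $x_\star^\top v_k>\epsilon$. The compact set $X$ therefore misses the unique optimum, and Lemma 3.1 gives linear regret. $\square$

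We use the following theorem [16]. Given rational column-stochastic matrices $P_1,P_2$, a rational probability vector $\pi$, a zero-one vector $b$ and a rational $\tau\in(0,1)$, it is undecidable whether some nonempty product $P_w$ satisfies $b^\top P_w\pi>\tau$.

**Corollary 3.7.** *The following is undecidable. Given rational $\mathcal D_0,B_1,B_2,\theta_\star$ as in Theorem 3.6, does every pair $\epsilon<z$ admit a safe algorithm with $o(T)$ expected regret on that instance?*

*Proof.* By Theorem 3.6, the answer is yes exactly when $\gamma_\star\ge1$. Set
$$B_i^\top=P_i\oplus0,\qquad\theta_\star=(0,\dots,0,\tfrac12),\qquad x_\star=(\pi,1).$$
Let $Q=\{y:\|y\|_\infty\le1,\ |b^\top y|\le\tau\}$, and let $\mathcal D_0$ be the convex hull of $Q\times\{0\}$ and $\pm x_\star$. The hypotheses of Theorem 3.6 hold. The section of $\mathcal D_0$ at last coordinate zero is $Q$. Thus $M_wx_\star=(P_w\pi,0)$ lies in $\mathcal D_0$ exactly when $b^\top P_w\pi\le\tau$. So $\gamma_\star\ge1$ exactly when no product exceeds $\tau$. $\square$

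## 4. EXAMPLES

Take $\mathcal D_0=[-1,1]^d$, so that $\|\cdot\|$ is the $\ell_1$ norm.

**Three distinct thresholds.** Let $B=\mathrm{diag}(3,2,1)$. For fixed $\epsilon/z$ and small $\epsilon$, Theorems 3.2 and 3.4 give the following values.

| $\epsilon/z$ | Estimation $\mathcal E$ | Minimax regret $\mathcal R$ | Average regret $\overline{\mathcal R}$ |
|---|---|---|---|
| $(0,1/3)$ | $\epsilon$ | $\Theta(\epsilon)$ | $\mathcal O(\epsilon)$ |
| $(1/3,1/2)$ | $1$ | $\Theta(\epsilon)$ | $\mathcal O(\epsilon)$ |
| $(1/2,1)$ | $1$ | $\ge1/5$ | $\mathcal O(\epsilon)$ |
| $(1,\infty)$ | $1$ | $\ge1/5$ | $\Theta(1)$ |

The constant $1/5$ comes from $v=(2,3,0)/5$, for which $A=1$, and the action $(-1,1,0)$.

**Exponential amplification.** Let $d=3k$ and $\epsilon=z=2^{-k}$. Let $Be_i=2e_{i+1}$ for $i\le k$ and $Be_i=e_{i+1}/2$ otherwise, with indices modulo $d$. Then $\chi=4$ and $\gamma\varrho=2^{-1/3}$, so the problem lies below all three thresholds. However, $v_j=2^{j-k}e_{j+1}$ for $0\le j\le k$ is a chain with $V(v_k)=1$. By (2), $\mathcal R\ge1=2^{d/3}\epsilon$. The constant $C$ in Theorem 3.4(i) must therefore be exponential in $d$ in general, in contrast with the factor $\sqrt d$ of [4].

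## 5. CONCLUSION

For symmetric action sets and invertible $B$ other than positive multiples of $I$, the guarantees of [5, 6] extend to reward errors of size $\epsilon$ at a cost of $\mathcal O(\epsilon)$ per round when $\epsilon<z/\varrho_\circ$. Above that threshold, every safe algorithm loses a constant per round in the worst case. The same threshold limits probability-one safety under bounded noise. We have not determined the behavior exactly at the thresholds, or the minimax regret for singular $B$. The sets $\mathcal N(F)$ can also be exponentially large, so we make no claim of computational efficiency.
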